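# CONVEX METRIC SPACES WITH PROPERTY (B): LINEARITY IN FINITE DIMENSION AND TWO NONLINEAR EXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a complete convex metric space with property (B) and finite covering dimension is isometric to a closed convex subset of a finite-dimensional normed space. Local compactness, uniqueness of geodesics and continuity of the convex structure are not assumed. The hypothesis on the dimension cannot be dropped. We construct two complete spaces with property (B), one compact and the other hyperbolic in the sense of Kohlenbach, neither of which is isometric to a convex subset of any normed space.

2020 Mathematics Subject Classification: 52A01, 54E35, 53C23, 46B20.

Key words and phrases: Convex metric spaces, property (B), hyperbolic spaces, covering dimension, metric characterization of convex sets.

## 1. Introduction

A homothety of a normed space multiplies all distances by the same factor. In the convex metric spaces of Takahashi [17] this need not be so, and Beg [4] imposed it as an extra hypothesis, called property (B). Under this hypothesis he obtained an inequality of parallelogram type and convergence theorems for asymptotically nonexpansive mappings. His results are the starting point of the paper of Kang, Rafiq, Ali and Kwun [10].

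**Definition 1.1.** ([17]) A *convex metric space* is a metric space $(X,d)$ with a mapping $W:X\times X\times[0,1]\to X$, its *convex structure*, such that for all $u,x,y\in X$ and $\alpha\in[0,1]$,
$$d(u,W(x,y,\alpha))\le \alpha d(u,x)+(1-\alpha)d(u,y). \tag{1.1}$$

**Definition 1.2.** ([4]) Such a space has *property* (B) if for all $a,x,y\in X$ and $\alpha\in[0,1]$,
$$d(W(x,a,\alpha),W(y,a,\alpha))=\alpha d(x,y).$$

**Definition 1.3.** ([13]) A convex metric space is *hyperbolic* if for all points and parameters,
$$d(W(x,y,\alpha),W(x,y,\beta))=|\alpha-\beta|\,d(x,y), \tag{1.2}$$
$$W(x,y,\alpha)=W(y,x,1-\alpha), \tag{1.3}$$
$$d(W(x,y,\alpha),W(x',y',\alpha))\le\alpha d(x,x')+(1-\alpha)d(y,y'). \tag{1.4}$$

Convex subsets of normed spaces satisfy all these conditions. The usual reason for working in convex metric spaces, recalled in [10], is that many of them are not of this kind. However, the familiar nonlinear examples, such as branching trees and the hyperbolic plane, fail property (B). This suggests the following question.

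**Question 1.4.** Is every complete convex metric space with property (B) isometric to a convex subset of a normed space?

The closest results known to us assume that geodesics are unique and can be prolonged.

**Theorem 1.5.** ([1]) *Let $X$ be a complete, metrically convex and externally convex metric space in which two distinct points lie on only one metric line. Suppose that in every triangle the distance between the midpoints of two sides is half the length of the third side. Then $X$ is a Banach space.*

**Theorem 1.6.** ([2], see also [7, Theorem 3.1]) *Let $X$ be a locally compact, geodesically complete Busemann space without branching geodesics. If the identity of Definition 1.2 holds at one point $a$, then $X$ is a strictly convex normed space of finite dimension.*

Fujioka and Tashiro [7] allow a boundary. They characterize closed convex subsets of finite-dimensional strictly convex spaces among Busemann spaces, which are uniquely geodesic, by a contraction property of the Hausdorff measure. Le Donne [14] showed that a locally compact, isometrically homogeneous geodesic space admitting a dilation is a Carnot group. The characterizations of convex sets by Machado [15] and by Capraro and Fritz [6] require no uniqueness of geodesics, but they assume algebraic identities for iterated convex combinations.

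Our aim is to answer Question 1.4 with none of these assumptions.

The answer is affirmative if the compact subsets of $X$ have finite covering dimension (Theorem 2.7). In that case $W(x,a,\alpha)$ is the usual convex combination whenever $a$ is an interior point, although it need not be when $a$ is a boundary point (Example 2.10).

In general the answer is negative. It is negative for a compact space with continuous $W$ (Theorem 2.11), and also for a complete separable hyperbolic space (Theorem 2.12).

## 2. Main Results

We write $\dim$ for covering dimension. Besides the Brouwer degree, invariance of domain and the area formula, we use four known results.

**Theorem 2.1.** (a) ([9, Theorem VI 1]) *If $K$ is a compact metric space and $\dim K<m$, then every continuous map $K\to\mathbb R^m$ is a uniform limit of continuous maps omitting $0$.*

(b) ([9, Theorem IV 3]) *A subset of $\mathbb R^m$ of dimension $m$ has nonempty interior.*

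(c) ([11]) *Let $F$ be a locally Lipschitz map from an open subset of $\mathbb R^m$ to a metric space. For almost every $p$ there is a seminorm $N_p$ such that*
$$d(F(p+u),F(p+v))=N_p(u-v)+o(|u|+|v|).$$

(d) ([16]) *An isometry from a connected open subset of a normed space onto an open subset of a normed space is the restriction of an affine isometry.*

We also use McShane's extension formula coordinatewise. It gives, for each finite-dimensional normed space $E$, a constant $C_E\ge1$ such that every $\lambda$-Lipschitz map from a subset of a metric space into $E$ has a $C_E\lambda$-Lipschitz extension to the whole space.

Put $H_a^\alpha x=W(x,a,\alpha)$.

**Lemma 2.2.** *A mapping $W$ is a convex structure with property (B) if and only if each $H=H_a^\alpha$ satisfies*
$$d(Hx,Hy)=\alpha d(x,y),\qquad d(x,Hx)=(1-\alpha)d(x,a) \tag{2.1}$$
*for all $x,y\in X$. In that case $Ha=a$, and the iterates of $H$ satisfy*
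$$d(H^ix,H^jx)=|\alpha^i-\alpha^j|\,d(x,a). \tag{2.2}$$

*Proof.* By (1.1), $d(x,Hx)\le(1-\alpha)d(x,a)$ and $d(a,Hx)\le\alpha d(x,a)$. The triangle inequality forces equality in both. Conversely, (2.1) gives
$$d(u,Hx)\le d(u,Hu)+d(Hu,Hx)=(1-\alpha)d(u,a)+\alpha d(u,x).$$
Taking $x=a$ in (2.1) shows that $Ha=a$. The upper bound in (2.2) follows by adding consecutive steps, and the lower bound by comparing distances to $a$. □

Since $W$ may be discontinuous, it cannot be used directly to cone off continuous maps. The next lemma replaces that construction.

**Lemma 2.3.** *For each $k\ge0$ there is a constant $c_k\geq1$ with the following property. Let $X$ be a complete convex metric space with property (B), $K$ a finite cubical complex of dimension at most $k$, and $L$ a subcomplex containing all vertices. Let $f:L\to X$ be continuous, with $\operatorname{diam}f(L\cap\sigma)\le\eta$ for each cell $\sigma$, where $\eta>0$. Then $f$ has a continuous extension to $K$ with $\operatorname{diam}f(\sigma)\le c_k\eta$ for each cell $\sigma$.*

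*Proof.* Take $c_0=1$. Suppose that $c_{k-1}$ has been found, and put $b=2c_{k-1}+1$. By induction $f$ extends over the $(k-1)$-skeleton. Every value on the boundary of a $k$-cell $\sigma$ is then within $c_{k-1}\eta$ of the value at a vertex of $\sigma$, so
$$\operatorname{diam}f(\partial\sigma)\le b\eta. \tag{2.3}$$
Let $Q=[-1,1]^k$ and $D>0$. It suffices to extend a continuous map $f:\partial Q\to X$ with $\operatorname{diam}f(\partial Q)\le D$ so that $\operatorname{diam}f(Q)\le6D$. We may then take $c_k=6b$.

Choose $a\in f(\partial Q)$ and $\alpha\in(0,1)$. Define $g:Q\to X$ by $g(0)=a$ and
$$g(rs)=(H_a^\alpha)^jf(s)\qquad(s\in\partial Q,\ \alpha^{j+1}<r\le\alpha^j).$$
Then $g=f$ on $\partial Q$, and all values of $g$ are within $D$ of $a$. Since $0\le\alpha^j-r<1-\alpha$, Lemma 2.2 gives
$$d(g(rs),g(r's'))\le r\,d(f(s),f(s'))+|r-r'|D+2(1-\alpha)D.$$
The first two terms tend to zero uniformly as $|rs-r's'|\to0$. For the first, use boundedness of $f$ when $r$ is small and uniform continuity otherwise.

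Hence we can choose $\alpha$, and a subdivision of $Q$ into smaller congruent cubes, so that $\operatorname{diam}g(\sigma)\le D/(2b)$ for each small cube $\sigma$. Keep $g$ only on $\partial Q$ and at the vertices, where it is continuous, and apply (2.3). This extends $f$ continuously to the boundaries of all small cubes, with $\operatorname{diam}f(\partial\sigma)\le D/2$. All the values are within $3D/2$ of $a$.

Repeat this step inside each small cube with $D/2$ in place of $D$, and continue indefinitely. We obtain a map on a dense subset of $Q$. Counting $Q$ as generation $0$, all values assigned in a cube of generation $i$ lie in a ball of radius
$$\sum_{l\ge i}\tfrac32\,2^{-l}D=3\cdot2^{-i}D.$$
There are finitely many cubes of generation $i$. So two sufficiently close points lie in the same cube or in two cubes with a common boundary point, and the map is defined at that point. Thus the map is uniformly continuous. By completeness it extends to $Q$, with the required bound. □

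**Definition 2.4.** A metric space $Z$ is *modelled in* $X$ if for every finite $F\subset Z$ and every $\varepsilon>0$ there are $s>0$ and $\varphi:F\to X$ with
$$|s\,d(\varphi u,\varphi v)-d_Z(u,v)|\le\varepsilon\qquad(u,v\in F).$$

This relation is transitive. The idea of comparing the dimension of compact subsets with that of flats in rescaled limits is due to Kleiner [12], who used it for spaces with curvature bounded above.

**Lemma 2.5.** *Let $X$ be a complete convex metric space with property (B). If a normed space $E$ of dimension $m\ge1$ is modelled in $X$, then $X$ has a compact subset of dimension at least $m$.*

*Proof.* Write $E=(\mathbb R^m,\|\cdot\|)$. Divide $Q=[-1,1]^m$ into congruent cubes of diameter at most $\eta$, and let $F$ be the set of vertices. After multiplying $d$ by a constant, we have a map $\varphi:F\to X$ with
$$\tfrac12\|u-v\|\le d(\varphi u,\varphi v)\le2\|u-v\|.$$
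Extend $\varphi$ to $f:Q\to X$ by Lemma 2.3, and extend $\varphi^{-1}$ to a $2C_E$-Lipschitz map $\pi:X\to E$. Comparison with a nearby vertex gives
$$\|\pi f(z)-z\|\le(4C_Ec_m+1)\eta\qquad(z\in Q).$$
Choose $\eta$ so small that $|\pi f(z)-z|_\infty\le1/2$ on $Q$.

If $\dim f(Q)<m$, then Theorem 2.1(a) gives a continuous $\pi':f(Q)\to\mathbb R^m\setminus\{0\}$ with $|\pi'f(z)-z|_\infty\le1$. The map $z\mapsto z-\pi'f(z)$ then sends $Q$ into itself and has no fixed point, contrary to Brouwer's theorem. □

The main step is to show that contracting a flat towards an outside point produces one more dimension.

**Lemma 2.6.** *Let $Z$ be a metric space containing an isometric copy $E$ of a normed space of finite dimension $m\ge1$, and let $a\in Z\setminus E$. Suppose there are maps $\Phi_t:Z\to Z$, $0<t\le1$, with $\Phi_1=\mathrm{id}$ and*
$$d(\Phi_tx,\Phi_ty)=t\,d(x,y),\qquad d(\Phi_tx,\Phi_sx)=|t-s|\,d(x,a). \tag{2.4}$$
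*Then some normed space of dimension $m+1$ is modelled in $Z$.*

*Proof.* Fix $\tau\in[1/2,1)$ with $2C_E(1-\tau)\le1/2$. Extend $\Phi_\tau^{-1}:\Phi_\tau(E)\to E$ to a $2C_E$-Lipschitz map $\pi:Z\to E$. On $E\times[\tau,1]$ define the locally Lipschitz maps
$$F(e,t)=\Phi_te,\qquad G(e,t)=\big(\pi F(e,t),\ \operatorname{dist}(F(e,t),E)\big).$$
By (2.4),
$$\|\pi F(e,t)-e\|=\|\pi\Phi_te-\pi\Phi_\tau e\|\le\tfrac12d(e,a). \tag{2.5}$$
Put $h(e)=\operatorname{dist}(\Phi_\tau e,E)$. Then $G(e,\tau)=(e,h(e))$, and the last coordinate of $G(e,1)$ is zero.

Let $e_0$ be a point of $E$ nearest to $a$. Since $\Phi_\tau a=a$, we have $d(\Phi_\tau e_0,a)<\operatorname{dist}(a,E)$, and so $h(e_0)>0$. Hence the open set
$$\Omega=\{(y,r)\in E\times\mathbb R:0<r<h(y)\}$$
is nonempty.

We claim that $\Omega$ lies in the image of $G$. Fix $(y,r)\in\Omega$, and let $B$ be a closed ball of $E$ with centre $y$ and radius greater than $d(y,a)$. Consider the straight-line homotopy from $G$ to the affine bijection
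$$G_0(e,t)=\Big(e,\ \frac{1-t}{1-\tau}\,h(y)\Big).$$
It avoids $(y,r)$ on the boundary of $B\times[\tau,1]$:

- If $e\in\partial B$, then by (2.5) the first coordinate stays within $\frac12d(e,a)<\|e-y\|$ of $e$.
- If $t=1$, the last coordinate is zero.
- If $t=\tau$, the first coordinate is $e$, and for $e=y$ the last coordinate is $h(y)\ne r$.

The point $(y,r)$ is the image under $G_0$ of an interior point of the cylinder. So $G$ has degree $\pm1$ at $(y,r)$, which proves the claim.

By the area formula, $DG$ is invertible on a set of positive measure. Choose a point $p$ of this set at which Theorem 2.1(c) applies to $F$. Since $G$ is the composition of $F$ with a Lipschitz map, $|DG(p)v|\le C N_p(v)$ for some constant $C$ and all $v$. Thus $N_p$ is a norm on $E\times\mathbb R$. The maps $v\mapsto F(p+\varepsilon v)$, with $\varepsilon\to0$, show that this normed space is modelled in $Z$. □

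**Theorem 2.7.** *Let $(X,d,W)$ be a complete convex metric space with property (B) in which every compact subset has finite dimension. Then $X$ is isometric to a closed convex subset, with nonempty interior, of a finite-dimensional normed space $E$. Under this identification,*
$$W(x,a,\alpha)=a+\alpha U_{a,\alpha}(x-a), \tag{2.6}$$
*where each $U_{a,\alpha}$ is a linear isometry of $E$. If $a$ is an interior point, then*
$$W(x,a,\alpha)=\alpha x+(1-\alpha)a. \tag{2.7}$$
*If $W$ is continuous in its second variable, in particular if (1.3) holds, then (2.7) holds for every $a\in X$.*

*Proof.* We may assume that $X$ has more than one point.

*Step 1: a normed space of maximal dimension.* By (2.2) with $\alpha$ close to $1$, the real line is modelled in $X$. Fix $o\in X$.

Suppose that normed spaces of arbitrarily large finite dimension were modelled in $X$. Lemma 2.5 would give compact sets $K_n$ with $\dim K_n\ge n$. Applying suitable maps $H_o^\alpha$, we could place $K_n$ within distance $1/n$ of $o$. Then $\{o\}\cup\bigcup_nK_n$ would be compact and infinite-dimensional, contrary to the hypothesis.

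So among the finite-dimensional normed spaces modelled in $X$ there is one, say $E$, of largest dimension $m\ge1$.

*Step 2: $X$ embeds in $E$.* Take increasing finite sets $F_j\subset E$ containing $0$, with dense union. Take $\varphi_j:F_j\to X$ and $s_j$ as in Definition 2.4, with $\varepsilon=1/j$. Replacing $\varphi_j$ by $H_o^\alpha\varphi_j$ and $s_j$ by $s_j/\alpha$ for a small $\alpha$, we may assume that $s_j\ge1$ and that $o_j=\varphi_j(0)$ satisfies $d(o_j,o)\le1$.

Let $Z$ be the ultralimit of the pointed spaces $(X,s_jd,o_j)$ along a nonprincipal ultrafilter $\omega$. Its points are the sequences $(z_j)$ with $s_jd(z_j,o_j)$ bounded. The distance is $\lim_\omega s_jd(z_j,z_j')$, and sequences at distance zero are identified. The space $Z$ is complete [5, Lemma I.5.53] and is clearly modelled in $X$.

The maps $\varphi_j$ define an isometric embedding of $\bigcup_jF_j$, and hence of $E$, in $Z$. By property (B),
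$$x\mapsto\big(H_{o_j}^{1/s_j}x\big)_j$$
is an isometric embedding of all of $X$ in $Z$. This sequence is admissible because its rescaled distance from $o_j$ is $d(x,o_j)$, which is bounded.

Suppose that $a=(a_j)\in Z\setminus E$. Put $\alpha_j=j/(j+1)$. For $0<t\le1$, let $k_j(t)$ be the integer $k\geq0$ with $\alpha_j^{k+1}<t\le\alpha_j^k$, and define
$$\Phi_t\big((z_j)\big)=\Big(\big(H_{a_j}^{\alpha_j}\big)^{k_j(t)}z_j\Big).$$
Since $\alpha_j^{k_j(t)}\to t$, Lemma 2.2 shows that these maps are well defined and satisfy (2.4), with $\Phi_1=\mathrm{id}$. By Lemma 2.6, a normed space of dimension $m+1$ is modelled in $Z$, and hence in $X$. This contradicts the choice of $m$.

Therefore $Z=E$, and we may regard $X$ as a closed subset of $E$. It has nonempty interior by Lemma 2.5 and Theorem 2.1(b).

*Step 3: convexity.* Let $V$ be a component of the interior of $X$. For $a\in X$ and $0<\alpha<1$, the set $H_a^\alpha(V)$ is connected, and it is open by invariance of domain. If $\alpha$ is close to $1$, it meets $V$ by (2.1), and so it is contained in $V$. The iterates of a point of $V$ converge to $a$. Hence $X=\overline V$, and $V$ is the whole interior.

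For arbitrary $0<\alpha<1$, apply Theorem 2.1(d) to $\alpha^{-1}H_a^\alpha$ on $V$. By continuity, $H_a^\alpha$ agrees on all of $X$ with an affine similarity fixing $a$. This is (2.6). For $\alpha\in\{0,1\}$ we take $U_{a,\alpha}=I$.

Now let $a\in V$, $0<\alpha<1$ and $U=U_{a,\alpha}$. By (2.1),
$$\|v-\alpha Uv\|=(1-\alpha)\|v\|$$
for all small $v$, and hence for all $v\in E$. Thus $U$ and $(I-\alpha U)/(1-\alpha)$ are both linear isometries. Every complex eigenvalue $\zeta$ of $U$ therefore satisfies $|\zeta|=1$ and $|1-\alpha\zeta|=1-\alpha$, which forces $\zeta=1$. Since the powers of $U$ are bounded, $U=I$. This proves (2.7).

It follows that $\alpha x+(1-\alpha)a\in X$ for $x\in X$ and $a\in V$. Since $X=\overline V$, the set $X$ is convex. If $W$ is continuous in $a$, then (2.7) extends from $V$ to $X$. Finally, (1.3) and property (B) together imply this continuity. □

**Remark 2.8.** The dimension hypothesis holds as soon as one nonempty open subset of $X$ has finite covering dimension or finite Hausdorff dimension. Indeed, every compact subset of $X$ has a similar copy inside that open set.

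For the inequality of parallelogram type in [4] and [10, Theorem 1.11], we obtain the following.

**Corollary 2.9.** *Let $X$ be as in Theorem 2.7, and suppose that for some $c>0$ and all $a,x,y\in X$,*
$$2[d(a,W(x,y,1/2))]^2+c[d(x,y)]^2\le[d(a,x)]^2+[d(a,y)]^2.$$
*Then the same inequality holds throughout $E$ for linear midpoints, and (2.7) holds for every $a\in X$.*

*Proof.* By (2.7) the inequality holds for linear midpoints in a ball of $E$. By translation and scaling it holds in $E$. So $E$ is strictly convex, and $W(x,a,\alpha)$ is determined by its distances from $x$ and $a$. □

**Example 2.10.** In general (2.7) can fail at a boundary point. Give $\mathbb R^2$ the $\ell_1$-norm, let
$$X=\{x:x_1\le2x_2,\ x_2\le2x_1\},$$
and let $U$ interchange the coordinates. Put $W(x,0,1/2)=Ux/2$, and use (2.7) in all other cases. For $x\in X$, the vector $x-Ux/2$ has nonnegative coordinates with sum $\|x\|/2$. By Lemma 2.2, $W$ is a convex structure with property (B).

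We now turn to infinite dimension. The first example uses a compact metric space with several different linear structures. It is the space of probability measures on an interval with the Wasserstein $1$-distance, where one can average either distribution functions or their inverses; see [8] for the isometry exchanging the two. We let the linear structure depend on the centre of the homothety.

**Theorem 2.11.** *There is a compact convex metric space $X$ with property (B) and jointly continuous $W$ that admits no choice of metric midpoints $\mu(x,y)$ satisfying*
$$d(\mu(x,y),\mu(x',y'))\le\tfrac12d(x,x')+\tfrac12d(y,y'). \tag{2.8}$$
*In particular, $X$ is not isometric to a convex subset of a normed space, and no convex structure makes it hyperbolic.*

*Proof.* Let $Y$ be the set of continuous unparametrized paths from $(0,0)$ to $(1,1)$ along which both coordinates $\xi,\eta$ are nondecreasing. Let $\rho(\Gamma,\Gamma')\le1$ be the area between two such paths.

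For $\theta\in[1/3,2/3]$, use the coordinates
$$s=(1-\theta)\xi+\theta\eta,\qquad v=\eta-\xi.$$
This change of coordinates preserves area, and its inverse is $\xi=s-\theta v$, $\eta=s+(1-\theta)v$. The paths in $Y$ are therefore exactly the graphs $v=\Gamma_\theta(s)$ of functions on $[0,1]$ that vanish at both ends and have difference quotients in $[-1/(1-\theta),1/\theta]$. Moreover,
$$\rho(\Gamma,\Gamma')=\int_0^1|\Gamma_\theta(s)-\Gamma'_\theta(s)|\,ds.$$
So each $\theta$ identifies $Y$ isometrically with a compact convex subset of $L^1[0,1]$. Let $L_\theta(\Gamma,A,\alpha)$ be the path corresponding to $\alpha\Gamma_\theta+(1-\alpha)A_\theta$.

All these functions are $3$-Lipschitz. Hence, if $\theta_n\to\theta$, then convergence $\Gamma^n\to\Gamma$ in $Y$, Hausdorff convergence of the paths, and uniform convergence $\Gamma^n_{\theta_n}\to\Gamma_\theta$ are equivalent. It follows that $L$ is jointly continuous in its four arguments.

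Let $\Gamma^-$ and $\Gamma^+$ be the paths through $(1,0)$ and $(0,1)$, respectively. The path $M_\theta=L_\theta(\Gamma^-,\Gamma^+,1/2)$ leaves the origin with slope $(1-\theta)/\theta$ in the original coordinates. Thus $M_{1/3}\ne M_{2/3}$.

Let $S$ and $S'$ be the segments joining $\Gamma^-$ to $\Gamma^+$ for the structures $L_{1/3}$ and $L_{2/3}$, respectively. Define the compact space
$$X=\{(\Gamma,t)\in Y\times[0,3]:\rho(\Gamma,S)\le t,\ \rho(\Gamma,S')\le3-t\},$$
with metric $\rho(\Gamma,\Gamma')+|t-t'|$. Let $\theta(\tau)$ equal $1/3$ on $[0,1]$, $\tau/3$ on $[1,2]$, and $2/3$ on $[2,3]$. Put
$$W((\Gamma,t),(A,\tau),\alpha)=\big(L_{\theta(\tau)}(\Gamma,A,\alpha),\ \alpha t+(1-\alpha)\tau\big).$$

We check that this point, say $(\Gamma^*,t^*)$, belongs to $X$. If $\tau\le1$, then $\rho(\Gamma^*,S)\le t^*$ because the distance to $S$ is convex for $L_{1/3}$. If $\tau\ge1$, apply (1.1) for $L_{\theta(\tau)}$, with $u$ a point of $S$ nearest to $\Gamma$. Since $\rho\le1$, this gives
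$$\rho(\Gamma^*,S)\le\alpha\rho(\Gamma,S)+(1-\alpha)\le t^*.$$
The inequality $\rho(\Gamma^*,S')\le3-t^*$ follows in the same way, by considering $\tau\ge2$ and $\tau\le2$.

The map $W$ is continuous. For fixed $(A,\tau)$ and $\alpha$, it is an ordinary homothety in an isometric copy of $X$ inside $L^1[0,1]\oplus_1\mathbb R$. So (2.1) holds, and $W$ is a convex structure with property (B).

A metric midpoint of $(\Gamma^-,0)$ and $(\Gamma^+,0)$ must have last coordinate $0$. It therefore lies in $S\times\{0\}$ and equals $(M_{1/3},0)$. Similarly, the only midpoint of $(\Gamma^-,3)$ and $(\Gamma^+,3)$ is $(M_{2/3},3)$. The distance between these two midpoints is $3+\rho(M_{1/3},M_{2/3})>3$, contrary to (2.8). □

The last example satisfies every condition of Definition 1.3. Its first step is a weighted version of the recursive metric introduced by Basso, Krifka and Soultanis [3] to produce a noncompact convex hull, and our proof of the triangle inequality follows theirs. We show that this metric has property (B), and then use it to build a space in which two medians of a triangle could not meet.

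**Theorem 2.12.** *There is a bounded, complete, separable hyperbolic space with property (B) that is not isometric to a convex subset of any normed space.*

*Proof. Step 1: a pseudometric on words.* Let $T$ be the smallest set of formal words that contains three letters $e_1,e_2,e_3$ and contains $[x,y,\alpha]$ whenever $x,y\in T$ and $\alpha\in[0,1]$. Let $|p|$ be the number of pairs of brackets in $p$. For $p=[x,y,\alpha]$, put
$$\nu_p=\alpha\delta_x+(1-\alpha)\delta_y,$$
where $\delta_x$ is the unit mass at $x$. We say that $p$ is *expanded* when $\nu_p$ is used in place of $\delta_p$.

Let $\rho$ be the discrete metric on the letters. For other pairs define, by recursion on $|p|+|q|$,
$$\rho(p,q)=\min\{\hat\rho(\nu_p,\delta_q),\ \hat\rho(\delta_p,\nu_q),\ \hat\rho(\nu_p,\nu_q)\}. \tag{2.9}$$
Here $\hat\rho(\mu,\nu)$ is the least integral of $\rho$ over couplings of $\mu$ and $\nu$, and terms that would expand a letter are omitted. By induction, $\rho$ is symmetric, takes values in $[0,1]$ and vanishes on the diagonal.

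We prove $\rho(p,r)\le\rho(p,q)+\rho(q,r)$ by induction on $|p|+|q|+|r|$. This is clear for three letters. Otherwise write
$$\rho(p,q)=\hat\rho(\mu,\mu'),\qquad\rho(q,r)=\hat\rho(\kappa',\kappa)$$
according to (2.9), using unit masses for a pair of letters. At least one word is expanded.

If $q$ is expanded in both expressions or in neither, then $\mu'=\kappa'$. Glue optimal couplings along this marginal. The resulting triples have smaller total length, so
$$\rho(p,q)+\rho(q,r)\ge\hat\rho(\mu,\kappa)\ge\rho(p,r).$$
In the remaining case we may suppose that $q$ is expanded only in the second expression. Then $p$ is expanded in the first, and
$$\rho(p,q)+\rho(q,r)=\int\big(\rho(x,q)+\rho(q,r)\big)\,d\nu_p(x)\ge\hat\rho(\nu_p,\delta_r)\ge\rho(p,r).$$
Thus $\rho$ is a pseudometric.

*Step 2: property (B).* Put $W(x,y,\alpha)=[x,y,\alpha]$. Formula (2.9) gives (1.1). Hence, by the triangle inequality, $[x,y,\alpha]$ is at distance $(1-\alpha)\rho(x,y)$ from $x$ and $\alpha\rho(x,y)$ from $y$. The obvious couplings give (1.4), the identity (1.3) up to distance zero, and the upper bound in (1.2). The lower bound in (1.2) follows by comparing distances to $y$.

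Let $p=[x,a,\alpha]$ and $q=[y,a,\alpha]$. By (1.4), $\rho(p,q)\le\alpha\rho(x,y)$. Since $\rho(\cdot,y)$ is $1$-Lipschitz,
$$\hat\rho(\nu_p,\nu_q)\ge\int\rho(\cdot,y)\,d(\nu_p-\nu_q)=\alpha\rho(x,y).$$
Also $(1-\alpha)\rho(a,q)=\alpha\rho(q,y)$, and therefore
$$\hat\rho(\nu_p,\delta_q)=\alpha\rho(x,q)+\alpha\rho(q,y)\ge\alpha\rho(x,y).$$
The remaining term in (2.9) is treated in the same way. Hence property (B) holds.

Identify words at distance zero, and let $Y$ be the completion. By (1.4), $W$ extends to $Y$ and makes it a hyperbolic space with property (B). By (1.2) and (1.4), words with rational parameters are dense, so $Y$ is separable.

*Step 3: two separated convex sets.* Define $b_i=1-\rho(e_i,\cdot)$. By (2.9),
$$b_i([x,y,\alpha])=\alpha b_i(x)+(1-\alpha)b_i(y).$$
In particular, $b_1+b_2+b_3=1$ on $Y$. The functions $\ell_1=b_2-b_3$ and $\ell_2=b_1-b_3$ are $2$-Lipschitz. Put
$$A_1=\{p\in T:|\ell_1(p)|<\tfrac18,\ |\ell_2(p)|>\tfrac38\},$$
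$$A_2=\{p\in T:|\ell_2(p)|<\tfrac18,\ |\ell_1(p)|>\tfrac38\}.$$
Let $C_i$ be the smallest set of words containing $A_i$ and closed under forming brackets. Then $e_i\in C_i$, and $|\ell_i|<1/8$ on $C_i$.

We claim that $\rho(p,q)\ge1/8$ for $p\in C_1$ and $q\in C_2$. If $p\in A_1$, this follows from $|\ell_2(p)-\ell_2(q)|>1/4$. The case $q\in A_2$ is similar. Otherwise $p$ and $q$ are brackets of shorter words from $C_1$ and $C_2$, respectively. By induction on $|p|+|q|$, every term in (2.9) is then at least $1/8$.

The functions $\phi_i=\rho(\cdot,C_i):Y\to[0,1]$ consequently satisfy
$$\phi_1+\phi_2\ge\tfrac18. \tag{2.10}$$
By (1.4), they also satisfy $\phi_i(W(x,y,\alpha))\le\alpha\phi_i(x)+(1-\alpha)\phi_i(y)$.

*Step 4: the space $X$.* Let
$$X=\{(y,t)\in Y\times[0,1]^2:t_1\ge\phi_1(y),\ t_2\ge\phi_2(y)\},$$
with metric $\big(\rho(y,y')^2+|t-t'|^2\big)^{1/2}$, where $|\cdot|$ is the Euclidean norm. Use $W$ in the first coordinate and linear combinations in the second. By Step 3 this operation preserves $X$. Property (B), (1.2) and (1.3) pass to the product, and so do (1.1) and (1.4), by Minkowski's inequality. Thus $X$ is a bounded, complete, separable hyperbolic space with property (B).

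Suppose that $X$ is isometric to a convex subset of a normed space, and transfer the linear combinations of that set to $X$. Write
$$(z,r)=\lambda(y,t)+(1-\lambda)(y',t'),\qquad 0\le\lambda\le1,$$
and put $w=(\rho(y,y'),|t-t'|)\in\mathbb R^2$. The vectors
$$(\rho(y,z),|t-r|),\qquad(\rho(z,y'),|r-t'|)$$
have lengths $(1-\lambda)|w|$ and $\lambda|w|$, and their sum is at least $w$ in each coordinate. So they equal $(1-\lambda)w$ and $\lambda w$. It follows that
$$r=\lambda t+(1-\lambda)t'. \tag{2.11}$$

Replacing $t$ by $\mathbf 1=(1,1)$ moves the point $(z,r)$ a distance $\lambda|t-\mathbf 1|$. By (2.11), the coordinate $r$ alone moves this distance, so $z$ is unchanged. The same holds when $t'$ is replaced by $\mathbf 1$.

The slice $Y\times\{\mathbf 1\}$ is convex by (2.11). Identifying it with $Y$, we have shown that $z=\lambda y+(1-\lambda)y'$ for all admissible $t,t'$. Take $t_i=\phi_i(y)$ and $t_i'=\phi_i(y')$. Since $(z,r)\in X$, both $\phi_1$ and $\phi_2$ are convex for this linear structure on $Y$. The functions $b_i$ are concave for it and have constant sum, so they are affine.

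At $e_1$ and at $(e_2+e_3)/2$ we therefore have $\ell_1=0$ and $|\ell_2|\ge1/2$. Both points are limits of words from $A_1$, so $\phi_1$ vanishes at them. By convexity, $\phi_1$ vanishes at $(e_1+e_2+e_3)/3$. The same argument with $e_2$ and $(e_1+e_3)/2$ shows that $\phi_2$ vanishes there too. This contradicts (2.10). □

**Remark 2.13.** We have not decided whether a single counterexample to Question 1.4 can be both compact and hyperbolic. By Theorem 2.7 and Remark 2.8, every nonempty open subset of such a space would be infinite-dimensional.
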